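# Counting the Swaps in Spectrum-Revealing Cholesky Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pivoted Cholesky factorization is a standard way to compress a kernel matrix, and swapping pivots afterwards makes it reliable. The spectrum-revealing Cholesky factorization of Xiao and Gu uses a very cheap swap: add the largest diagonal entry of the Schur complement, then drop the weakest pivot. We determine how many such swaps are needed. For a tolerance $g\ge2$, the loop stops after $O(k+k\log_g k)$ swaps from every nonsingular set of $k$ pivots, whatever the order $n$ and the condition number of the matrix. In this bound, $k$ can be replaced by the number of starting pivots that lie outside a maximum-volume set. The bound is sharp, even for $n=2k$ and even after the randomized first stage of Xiao and Gu. In particular, the swap count is not $O(n)$.

## I. Introduction

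### A. Pivot swaps and their cost

A partial Cholesky factorization approximates a kernel matrix from $k$ of its columns. Greedily chosen columns can give a poor approximation [15], so reliable methods continue by swapping pivots. Strong rank-revealing QR and Cholesky factorizations [3], [4] and the maxvol algorithm [5] examine all $k(n-k)$ possible swaps.

The spectrum-revealing Cholesky factorization (SRCH) of Xiao and Gu [1] examines only one entering index per pass. The same loop is used for QR in [2]. Remark (2) after Algorithm 3 of [1] states, without proof, that the number of swaps is $O(n)$.

### B. Volume based bounds

Each swap multiplies the determinant of the pivot block by more than $g$. The count is therefore at most $\log_g$ of the ratio between the largest determinant and the starting one. This is the usual way of counting swaps [3], [5], [7], [8]. After diagonal pivoting the ratio is at most $(k!)^2$ [6], which gives $O(k\log_gk)$ swaps. When at least as many columns are selected as the rank, Osinsky and Kozyrev [9] obtain smaller counts from a special initialization.

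All these bounds depend on a good start. For general starting pivots the ratio is unbounded, even if only one pivot is wrong.

### C. The role of the first stage

In [1] the starting pivots come from a randomized first stage that costs $O(n^2p)$ operations for a sketch with $p$ rows. We ask how much the swap loop depends on that stage. Could the loop take far longer from other pivots, such as those kept from a previous kernel parameter? Does the first stage secure the $O(n)$ count? Both answers are negative.

The closest results we know concern other processes. Steepest descent for M-convex functions moves along a shortest path to an optimum [10], [11], but log-determinants do not satisfy the required exchange axiom. Anari et al. [12] prove an approximate form of the axiom and use it to bound the mixing time of a random exchange walk from any start.

### D. Our Contributions

**A bound for every start:** If $T$ consecutive swaps change $m$ pivots in net, then $T=O(m+m\log_gm)$. The same holds when $m$ is the distance from the start to a maximum-volume set. We prove a companion bound for the best-swap versions of the methods in [3], [4], [5].

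**A matching lower bound:** We construct matrices of order $2k$ on which the loop makes $\Omega(k\log_gk)$ swaps after the first stage of [1], and also after diagonal pivoting.

### E. Paper Summary

Section II describes the loop. Section III states the three theorems and proves the upper bounds. Section IV builds the example behind the lower bound, and Section V concludes.

## II. The Setup and Background

### A. Notation

The matrix $A\in\mathbb R^{n\times n}$ is positive semidefinite, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Its principal submatrix on $I$ is $A_I$. We write $I+j$ and $I-i$ for adding and removing an index. A *maximum-volume set* $I^*$ maximizes $\det A_I$ over $|I|=k$. Schur complements are padded with zeros to size $n\times n$. Arithmetic is exact.

### B. The swap loop

> **Algorithm 1** (the swap loop of [1])
>
> **Inputs:** $A$; tolerance $g>1$; a set $I$ of $k$ pivots with $A_I$ nonsingular.
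>
> 1. Let $S$ be the Schur complement of $A_I$. Choose $j$ maximizing $S_{jj}$, and set $\alpha=S_{jj}$ and $J=I+j$. Stop if $\alpha=0$.
> 2. Choose $i\in J$ maximizing $(A_J^{-1})_{ii}$, and set $\beta=1/(A_J^{-1})_{ii}$.
> 3. Stop if $\alpha\le g\beta$. Otherwise **swap**: replace $I$ by $J-i$ and return to step 1.

Ties are broken arbitrarily. A swap multiplies $\det A_I$ by $\alpha/\beta>g$.

If $A_J=\widehat L\widehat L^T$, the diagonal entries of $A_J^{-1}$ are the squared column norms of $\widehat L^{-1}$. The test $\alpha\le g\beta$ is thus the spectrum-revealing condition of [1, Theorem 1]. In [1] these norms are estimated by a sketch, a point we return to in the remarks below.

Since $\lambda_{k+1}\le\operatorname{tr}S$ and $\operatorname{tr}A_J^{-1}\ge1/\lambda_{k+1}$, we have
$$\alpha\ge\frac{\lambda_{k+1}}{n-k},\qquad \beta\le(k+1)\lambda_{k+1}.\tag{1}$$

### C. The randomized first stage

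Algorithm 2 of [1] draws one Gaussian matrix $\Omega\in\mathbb R^{p\times n}$. It selects up to $b\le p$ pivots at a time by QR with column pivoting (QRCP) on $\Omega S$, where $S$ is the Schur complement at the start of the block.

## III. Main results

For a sequence of pivot sets $I_0,\dots,I_T$, put
$$m=|I_T\setminus I_0|,\qquad m^*=|I^*\setminus I_0|,\qquad \bar m=\min(m,m^*)\le\min(k,n-k).$$

### A. The swap loop from arbitrary pivots

**Theorem 1.** *Let $I_0,\dots,I_T$ be produced by $T\ge1$ swaps of Algorithm 1, and define*
$$\theta(\tau)=1+\frac{\log\big(6\tau g/(g-1)\big)}{\log\big((g+1)/2\big)}.$$
*Then*
$$T\le2m\,\theta\big(T(T+1)\big)\qquad\text{and}\qquad T\le1+2m^*\,\theta\big(4(T+m^*)^2\big).\tag{2}$$
*In particular, $T=O(\bar m+\bar m\log_g\bar m)$ for $g\ge2$, with an absolute constant.*

The first inequality says that the loop cannot spend many swaps on a small net change. The second says that a few wrong pivots cost only a few swaps, however small the starting determinant is.

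*Proof.* Delete the indices that lie in none of $I_0,\dots,I_T$, and take the Schur complement with respect to those that lie in all of them. Every $\alpha$ and $\beta$ is unchanged, and the chosen indices remain maximizers. We may therefore assume $k\le T$ and $n-k\le T$. Scale $A$ so that $\lambda_{k+1}=1$.

Fix $\tau\ge(k+1)(n-k)$ and put $\delta=(g-1)/(3\tau g(g+1))$. Let $D_I$ be diagonal, with entries $\delta$ on $I$ and $1/\delta$ off $I$. Our potential is
$$\Psi(I)=\det(A+D_I).$$
Changing the $l$th entry of a positive diagonal matrix $D$ from $a$ to $a'$ multiplies $\det(A+D)$ by $(v+a')/(v+a)$, where
$$v=\min_{x_l=1}\Big(x^TAx+\sum_{r\ne l}D_{rr}x_r^2\Big).\tag{3}$$
Consider one swap $I\to J\to I'$.

*Adding $j$.* Put $c_r=S_{jr}/\alpha$ for $r\notin J$. Then $|c_r|\le1$, because $\alpha$ is the largest diagonal entry of $S$. For $x_j=1$, let $s=\sum_{r\notin J}c_rx_r$. We have
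$$x^TAx\ge x^TSx\ge(Sx)_j^2/\alpha=\alpha(1+s)^2.$$
The Cauchy–Schwarz inequality applied to $1=(1+s)-s$ gives
$$1\le\Big(\frac1\alpha+(n-k-1)\delta\Big)\Big(\alpha(1+s)^2+\frac1\delta\sum_{r\notin J}x_r^2\Big).$$
Hence $1/v\le1/\alpha+(n-k-1)\delta$, and
$$\frac{\Psi(I)}{\Psi(J)}\le1+\frac1{\delta v}\le\frac1\delta\Big(\frac1\alpha+(n-k)\delta\Big).$$

*Removing $i$.* In (3) take $x=\beta A_J^{-1}e_i$, padded with zeros. Then $x_i=1$ and $x^TAx=\beta$. Also $x_r^2\le\beta(A_J^{-1})_{rr}\le1$ by the choice of $i$. So $v\le\beta+k\delta$, and
$$\frac{\Psi(J)}{\Psi(I')}\le\delta\big(\beta+(k+1)\delta\big).$$

Multiplying the two bounds and using (1), we obtain
$$\frac{\Psi(I)}{\Psi(I')}\le\frac\beta\alpha+\tau(2\delta+\delta^2)\le\frac1g+3\tau\delta=\frac2{g+1}.\tag{4}$$

*The range of $\Psi$.* For $|I|=k$, expansion in principal minors gives
$$\Psi(I)=\delta^{k-n}\sum_{Z\subseteq\{1,\dots,n\}}\delta^{|Z\triangle I|}\det A_Z.\tag{5}$$
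Thus $\Psi(I_T)\le\delta^{-2m}\Psi(I_0)$. Since $\log(1/\delta)=\theta(\tau)\log((g+1)/2)$, inequality (4) gives $T\le2m\theta(\tau)$. Taking $\tau=T(T+1)$ proves the first bound.

For the second, include $I^*$ among the sets in the initial reduction. Then $n\le2(T+m^*)$, and we take $\tau=n^2$. Apply (1) at other ranks. A nonsingular set of size above $k$ can lose an index while its determinant is divided by at most $n$. A nonsingular set of size below $k$ can gain an index in the same way. Hence $\det A_Z\le n^{|Z\triangle I_T|}\det A_{I^*}$ for all $Z$, and (5) gives
$$\Psi(I_T)\le\delta^{k-n}(1+n\delta)^n\det A_{I^*}\le e^{n^2\delta}\,\delta^{-2m^*}\Psi(I_0).$$
As $n^2\delta\le(g-1)/(g+1)\le\log((g+1)/2)$, the second bound follows.

For $g\ge2$, (2) implies $T\le1+2\bar m+4\bar m\log_g(48(T+\bar m)^2)$. This first gives $T=O(\bar m^2)$, and substituting back gives the last claim. ∎

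**Remarks:**

(1) The proof tolerates an inexact step 2. Suppose $(A_J^{-1})_{ii}$ is within a factor $\rho$ of the maximum and every swap still gains more than $g$. Then $x_r^2\le\rho$ and $\beta\le\rho(k+1)$, so (2) holds with $\theta(\rho\tau)$ in place of $\theta(\tau)$.

(2) The potential is never computed, and the algorithm is unchanged.

**Complexity analysis:** If the diagonal of $A_J^{-1}$ is maintained by rank-one updates, a swap takes one column of $A$ and $O(nk)$ operations. For $g\ge2$, any nonsingular start therefore yields an SRCH in $O(nk^2(1+\log_gk))$ operations. Once the starting pivots are factored, the swaps cost $O(nk\,m^*(1+\log_gm^*))$.

### B. The best-swap rule

A similar weighting by distance applies when the best of all swaps is chosen. This covers maxvol [5] and the fixed-rank methods of [3], [4] run with that choice. For QR of $X$ with tolerance $f$, take $A=X^TX$ and $g=f^2$.

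**Theorem 2.** *Let $A_{I_0}$ be nonsingular. Suppose each $I_{t+1}$ maximizes the determinant among all single swaps of $I_t$, and $\det A_{I_{t+1}}>g\det A_{I_t}$ with $g>1$. Then*
$$T\le\bar m\big(1+2\log_g(2k^2)\big).$$

Write $\mu(Z)=\det A_Z$ and $\eta=2k^2$. We need the approximate exchange property of [12], and include a short proof with this constant.

**Lemma 1.** *If $|Y|=|Z|=k$, $\mu(Y)\mu(Z)>0$ and $a\in Y\setminus Z$, then some $l\in Z\setminus Y$ satisfies*
$$\mu(Y)\mu(Z)\le\eta\,\mu(Y-a+l)\,\mu(Z+a-l).$$

*Proof.* Let $A$ be the Gram matrix of vectors $x_l$, and let $d(x)$ be the distance from $x$ to the span of $Y-a$. Write $x_a=r+\sum_{l\in Z}c_lx_l$ with $r$ orthogonal to the span of $Z$, and put $\nu_l^2=(A_Z^{-1})_{ll}$. The standard swap formula [3] is $\mu(Z+a-l)/\mu(Z)=c_l^2+\|r\|^2\nu_l^2$.

The span of $Z$ contains a unit vector orthogonal to the span of $Y-a$. Its coefficients are bounded by the $\nu_l$, so $1\le\sum_l\nu_ld(x_l)$. Hence
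$$d(x_a)\le\sum_{l\in Z\setminus Y}(|c_l|+\|r\|\nu_l)\,d(x_l)\le\sqrt2\sum_{l\in Z\setminus Y}\sqrt{\frac{\mu(Z+a-l)}{\mu(Z)}}\;d(x_l).$$
Take the largest term and use $d(x_l)^2=\mu(Y-a+l)/\mu(Y-a)$. ∎

*Proof of Theorem 2.* Put $\zeta=1/(g\eta^2)$ and $\Phi(I)=\max_{|Z|=k}\zeta^{|Z\setminus I|}\mu(Z)$. Then $\Phi(I_T)\le\zeta^{-m}\Phi(I_0)$ and $\Phi(I_T)\le\mu(I^*)\le\zeta^{-m^*}\Phi(I_0)$. It suffices to show that each swap $I'=I-i+j$ multiplies $\Phi$ by at least $g$.

Let $\Gamma=\mu(I')/\mu(I)$. Call $\zeta^{|Z\setminus I|}\mu(Z)$ the weight of $Z$, and let $Z$ have maximal weight.

Suppose $\eta\zeta\Gamma<1$. If $Z\ne I$, Lemma 1 with $Y=I$ produces a heavier set. So $Z=I$, and $\Phi(I')\ge\mu(I')=\Gamma\Phi(I)$.

Suppose $\eta\zeta\Gamma\ge1$. We modify $Z$ in two steps.

- If $j\notin Z$, apply Lemma 1 with $Y=I'$ and $a=j$, and replace $Z$ by $Z+j-l$. If $l=i$, the weight is multiplied by at least $\zeta\Gamma/\eta\ge\eta^{-2}$. Otherwise $l\notin I$ and $\mu(I-i+l)\le\mu(I')$, so the factor is at least $\eta^{-1}$.
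- If $i$ is still in $Z$, apply the lemma to the pair $Z,I'$ with $a=i$, and replace $Z$ by $Z-i+l$. Here $l\in I$ and $\mu(I+j-l)\le\mu(I')$, so the factor is at least $\eta^{-1}$.

The resulting set contains $j$, omits $i$, and has weight at least $\Phi(I)/\eta^2$. It is one step closer to $I'$ than to $I$. Thus $\Phi(I')\ge\Phi(I)/(\zeta\eta^2)=g\Phi(I)$. ∎

### C. The logarithm cannot be removed

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $g\ge2$, $k\ge g^C$, $1\le b\le p$ and $\varepsilon>0$. There is a positive semidefinite matrix of order $n=2k$ on which Algorithm 1 makes at least $C^{-1}k\log_gk$ swaps*

- *when started from diagonal pivoting, and*
- *with probability at least $1-\varepsilon$, when started from Algorithm 2 of [1].*

*This holds however ties are broken, and even if steps 2 and 3 use estimates of the $(A_J^{-1})_{ii}$ that are accurate only to a factor $\sqrt g$.*

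**Remarks:**

(1) A diagonal matrix with $k$ entries $1$ and $k$ entries $2g$ needs $k$ swaps from the worst start. So the worst case over all matrices and starts is $\Theta(k+k\log_gk)$ for all $g\ge2$.

(2) The matrices for $g=2$ also serve for $1<g<2$. The exact loop therefore exceeds $O(n)$ swaps for every fixed $g>1$.

(3) The accuracy required of the estimates holds with high probability for a Gaussian sketch of $\widehat L^{-1}$ with $O(\log k)$ rows, redrawn at each pass. We do not analyze the accuracy of a single small sketch reused in all passes.

## IV. A pathological example

We take $A=X^TX$, where $X$ has $k+1$ rows and full row rank. Each $J$ is then a basis, and has dual vectors $\xi_i$ with $\xi_i^Tx_l=\delta_{il}$ for $i,l\in J$. We have $(A_J^{-1})_{ii}=\|\xi_i\|^2$ and $\alpha=\|\xi_j\|^{-2}$. After $i$ is removed, $S_{ll}=(\xi_i^Tx_l)^2/\|\xi_i\|^2$. Algorithm 1 becomes the following rule.

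> Remove the vector with the longest dual $\xi$, provided $\xi$ is more than $\sqrt g$ times as long as the dual of the newest vector. Insert the vector $x$ maximizing $|\xi^Tx|$.

We first build a long run that uses each vector once. To exceed $O(n)$ we must reuse vectors, so we make many copies run one at a time and let them share. Finally we force the starting pivots.

Throughout, $L\ge6$ is an integer and
$$\kappa=\lceil13g\rceil,\qquad\sigma=2\kappa^2,\qquad q=\sigma^4.$$
The Hartley matrix $Q_N$ has entries $(\cos+\sin)(2\pi rs/N)/\sqrt N$. It is symmetric and orthogonal, and its entries are bounded by $\sqrt{2/N}$.

### A. A wave on a graph of large girth

Erdős and Sachs [13] showed that there is a $(q+1)$-regular graph of girth at least $\gamma$ on at most $4\sum_{t=1}^{\gamma-2}q^t$ vertices. Take $\gamma=2L+3$ and pass to the bipartite double cover. We obtain a bipartite $(q+1)$-regular graph of girth above $2L+2$, whose number of vertices $K$ satisfies
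$$q^{L+1}\le K\le q^{2L+3}.$$
Let $d(\cdot,\cdot)$ be its graph distance.

A *site* is a pair $(v,t)$ with *level* $0\le t\le L+1$, where $t$ is even on one side of the graph and odd on the other. Define vectors in $\mathbb R^K$ by $w(v,t)=\sigma^te_v$ for $t=0,1$, and
$$w(v,t+1)=\sigma^{-1}\sum_{u\sim v}w(u,t)-\sigma^2w(v,t-1).\tag{6}$$
This is a rescaled discrete wave equation. Its spreading on graphs of large girth was used for a different purpose in [14].

Start with the sites of levels $0$ and $1$. A *move* takes a site $(v,t)$ of the lowest current level, provided $t\le L-1$, and replaces it by $(v,t+2)$. The resulting sets are *fronts*. A front has one site $(v,\phi(v))$ per vertex, and levels at adjacent vertices differ by one. By (6), every front is a basis. After $LK/2$ moves we reach the last front, with levels $L$ and $L+1$.

**Lemma 2.** *Let $\xi$ be the dual of $w(v,t)$ in a front.*

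*(a) $\|\xi\|\le2\sigma^{-t}$. If $t$ is the lowest level, then $\|\xi\|\ge\sigma^{-t}$, this length does not depend on $v$, and $\|\xi\|_1\le4\sigma^t$.*

*(b) If $t\le L-1$ is the lowest level, then $\xi^Tw(v,t+2)=-\sigma^2$, and $|\xi^Tw|\le\sigma$ at all other sites.*

*(c) In the first and last fronts, $|\xi^Tw(y,s)|\le1/\sigma$ for $5\le s\le L-1$. In the first front, $|\xi^Tw|\le\sigma^2$ at all sites.*

*Proof.* Let $U^\pm$ be the set of neighbors of $v$ at level $t\pm1$. Let $\chi_r^v(y)$ be the indicator of $d(y,v)\le r$, and put
$$F_r^\pm=\chi_r^v-\sum_{u\in U^\pm}\chi_{r-1}^u.$$
We only evaluate $F_r^\pm(y)$ when $d(y,v)\equiv r\pmod2$ and $r\le L+1$. By the girth condition, its value is:

- $1-|U^\pm|$ if $d(y,v)\le r-2$;
- $1$ if $d(y,v)=r$ and the shortest path from $v$ to $y$ avoids $U^\pm$;
- $0$ otherwise.

We claim that
$$\xi^Tw(y,s)=\begin{cases}\sigma^{-(s-t)}F^+_{s-t}(y),&s\ge\phi(y),\\ \sigma^{-3(t-s)}F^-_{t-s}(y),&s\le\phi(y).\end{cases}\tag{7}$$
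On the front, $d(y,v)\ge|\phi(y)-t|$, with equality only if the shortest path is monotone in level. So both expressions are $1$ at $y=v$ and $0$ elsewhere.

Off the front, use the identity
$$\chi_{r+1}^v(y)=\sum_{u\sim y}\chi_r^v(u)-q\chi^v_{r-1}(y).$$
It holds for $r\le L$ and $y$ of the relevant parity, except when $r=-1$ and $y=v$. For $v$ and for each $u\in U^\pm$, this exception is a site of the front. Hence the first expression in (7) obeys (6) above the front, and the second obeys (6) solved for the lowest term below it. This proves (7).

For (b), $U^+$ contains all $q+1$ neighbors and $U^-$ is empty. Strictly above the front, the nonzero values are $-\sigma^{4-r}$ with $r=s-t\ge d(y,v)+2$. On or below the front, the values are at most $1$.

Part (c) follows from (7) and $|F^\pm_r|\le q$. We also use that $U^+$ is empty for $t=1$ in the first front, and $U^-$ is empty for $t=L$ in the last.

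For (a), evaluating (7) at levels $0$ and $1$ gives
$$\|\xi\|^2=\sigma^{-2t}\sum_{r\in\{t-1,t\}}q^{-r}\sum_yF_r^-(y)^2.$$
The terms with $r=-1$ and $r=0$ equal $0$ and $1$. For $r\ge1$ and $a=|U^-|$, the term is at most
$$\frac{q+1-a}{q}+\frac{(a-1)^2}{q(q-1)}.$$
This is convex in $a$ and equals $q/(q-1)\le2$ at $a=0$ and $a=q+1$.

At the lowest level $a=0$, and $F_r^-$ is the indicator of $1+q+\dots+q^r$ vertices. This gives the remaining claims. ∎

### B. Making copies run one at a time

Enlarge the space by orthonormal vectors $h_0,\dots,h_K$ orthogonal to $\mathbb R^K$. Put $\Lambda=\sigma^L$, and let $f_1,\dots,f_K\in\mathbb R^K$ be the columns of $\sqrt{\Lambda^2-1}\,Q_K$. Since $K\ge\sigma^4\Lambda^4$, their entries are bounded by $1/(\sigma\Lambda)$. Define
$$a_0=h_0/K,\qquad a_i=h_i+f_i\ \ (1\le i\le K),\qquad a_{K+1}=0,$$
$$z_i=2K(a_i-a_{i+1})\ \ (0\le i\le K).$$

The *initial state* is the first front together with $h_0/(2\kappa),h_1,\dots,h_K$. The first $K+1$ moves replace these last vectors by $z_0,\dots,z_K$, in order. The moves of the wave follow and lead to the *final state*. A vector is *due* if the next move may remove it. A vector that has just been inserted is never due.

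**Lemma 3.**

*(a) In each nonfinal state, the duals of the due vectors have a common length $\omega$. For each such dual $\xi$, the prescribed replacement is the unique maximizer of $|\xi^Tx|$.*

*(b) In the initial state, $\omega=2\kappa$ and the other duals have length at most $1$. In intermediate states, $\omega\ge\sigma$ and the other duals have length at most $2\omega/\sigma$. In the final state, all duals have length at most $2$.*

*(c) In the initial and final states, the wave vectors of levels $5,\dots,L-1$ have coordinates bounded by $1/\sigma$. In the initial state, all vectors have coordinates bounded by $2K$.*

*Proof.* Let $\pi_i=Kh_0+h_1+\dots+h_i$. Then $K\le\|\pi_i\|\le2K$ and $\pi_i^Tz_r=2K\delta_{ir}$. Among all our vectors, $z_i$ uniquely maximizes $|\pi_i^Tx|$.

The initial basis is orthogonal, and its due vector has dual $2\kappa h_0$, a multiple of $\pi_0$. This settles (a) and (b) for that state.

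After $i$ moves, $1\le i\le K$, the duals are:

- $\pi_i$ for the due vector $h_i$;
- $h_r$ for $h_r$, $r>i$;
- $\pi_r/(2K)$ for $z_r$, $r<i$;
- $\xi-\sum_{r\le i}(\xi^Tf_r)h_r+(\xi^Tf_i)\pi_i$ for a wave vector whose dual in the first front is $\xi$.

Here $\omega=\|\pi_i\|\ge K\ge\sigma\Lambda$. The last dual has length at most $\Lambda+\omega/\sigma\le2\omega/\sigma$.

Once all $z_r$ are in the basis, their duals remain $\pi_r/(2K)$. A wave vector with dual $\xi$ in its front now has dual
$$\xi'=\xi-\sum_{r=1}^K(\xi^Tf_r)h_r,\qquad\|\xi'\|=\Lambda\|\xi\|.$$
Lemma 2(a) gives (b), since $\omega\ge\sigma^{L-t}$ when the lowest level is $t\le L-1$.

The functional $\xi'$ agrees with $\xi$ on wave vectors, and vanishes on $h_0$ and on all $z_r$. For a due vector, $|\xi'^Th_r|\le4\sigma^t/(\sigma\Lambda)<1$. So (a) follows from Lemma 2(b). Part (c) follows from Lemma 2(c) and the definition of the $z_i$. ∎

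### C. Sharing vectors between copies

Let $N\ge q^{9L}$, and let $P$ be the largest prime with $P^2(2K+1)\le N$. Bertrand's postulate gives $P^2>N/(12K)$. Since $12L^2K^3\le q^{9L}$, we have $P\ge LK$.

Place $P^2$ copies of the system of Section IV-B in orthogonal subspaces of $\mathbb R^N$, and index them by $(\nu_1,\nu_2)\in\mathbb F_P^2$. Fill the remaining dimensions with orthonormal vectors, which stay in every basis.

Label the sites of levels $5,\dots,L-1$ by distinct elements $a\in\mathbb F_P$. For each label $a$ and each $e\in\mathbb F_P$, replace the vectors labeled $a$ in all copies with $\nu_1a+\nu_2=e$ by a single vector, their sum. Two lines meet in at most one point, so two copies share at most one sum. Initial and final states contain no sums.

A *global state* assigns a state to each copy, with at most one copy in an intermediate state. That copy is *active*. The due vectors are those of the active copy. If no copy is active, they are those of the copies in their initial state.

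**Lemma 4.** *The system has at most $3N$ vectors, and it takes at least $NL/24$ moves to bring all copies to their final states. Every global state is a basis. Moreover:*

*(a) Until the end, the due duals have a common length $\omega$. All other duals have length at most $2\omega/\kappa$, and the average length of all $N$ duals is at most $3\omega/\kappa$.*

*(b) For a due dual $\xi$, the prescribed replacement uniquely maximizes $|\xi^Tx|$.*

*(c) Every vector outside the initial basis has coordinates in that basis of $\ell_1$-norm less than $N/8$.*

*Proof.* Each copy has $2(K+1)+7K/2$ unshared vectors, and there are at most $P^2$ sums. This gives at most three vectors per dimension. The number of moves is at least $P^2LK/2\ge NL/24$.

A dual taken within one copy sees only that copy's term in a sum. So the duals of the active copy are unchanged, and so are all duals when no copy is active. This proves (b).

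Let $\xi$ be a dual taken within an inactive copy. It vanishes on the current vectors of all other copies, except possibly one sum $x$ shared with the active copy. The global dual is then $\xi-(\xi^Tx)\xi_x$, where $\xi_x$ is the dual of $x$. By Lemma 3, its length is at most $2\kappa+\omega/\sigma\le2\omega/\kappa$.

We have exhibited a full set of duals, so each global state is a basis. At most $P^2\le N/\kappa$ vectors are due, which completes (a).

For (c), a sum has $\ell_1$-norm at most $N/\sigma$. An unshared vector has $\ell_1$-norm at most $2K(2K+1)$. Both are less than $N/8$. ∎

### D. Forcing the starting pivots

*Proof of Theorem 3.* Put $N=\lfloor(k+1)/3\rfloor$ and $L=\lfloor\log N/(9\log q)\rfloor$. Since $q=g^{O(1)}$, a large enough $C$ ensures $L\ge6$ and $NL/24\ge C^{-1}k\log_gk$. Assume for now that $k+1=3N$.

Let $X_0$ be the initial basis of Lemma 4, and let $X_1$ hold the other vectors. Put $H=\sqrt{N/8}\,Q_N$. Its entries are bounded by $1/2$, and $H^{-1}=(8/N)H$ has entries bounded by $4/N$. Define
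$$Y=\begin{pmatrix}\mathrm{Id}&H&0&0\\0&\mathrm{Id}&H&0\\0&0&\frac N8X_0&X_1\end{pmatrix},\qquad X=\operatorname{diag}(M^{2N},M^{2N-1},\dots,M,1,\dots,1)\,Y,$$
with $M$ large. We call the four column blocks groups 1 to 4. There are at most $5N$ columns, and we append zero columns to reach $n=2k$.

*The first $2N$ pivots.* Let $y_r^T$ be row $r$ of $Y$, let $M_r$ be its scale factor, and put $\gamma_r=\Omega y_r$. The $\gamma_r$ do not depend on $M$, and almost surely any $p$ or fewer of them are linearly independent.

Suppose a block starts with pivots $1,\dots,s$ already taken. Since $Y$ is triangular in its first $2N$ columns,
$$\Omega S=\sum_{r>s}M_r^2\gamma_ry_r^T.$$
Suppose QRCP has since chosen $s+1,\dots,r-1$, with $r\le2N$. These columns span the same space as $\gamma_{s+1},\dots,\gamma_{r-1}$. Let $\Pi$ project onto its orthogonal complement. As $M\to\infty$, we have $M_r^{-2}\Pi\Omega S\to(\Pi\gamma_r)y_r^T\ne0$.

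Entry $r$ of $y_r$ is $1$ and the others are bounded by $1/2$, so column $r$ is chosen next. Thus the first $2N$ pivots are groups 1 and 2, with probability tending to one as $M\to\infty$.

*The remaining pivots.* From now on, each pivot is a longest column of a matrix $WY$, where $W$ annihilates the first $2N$ coordinates. This matrix is nonzero, because almost surely $\operatorname{rank}(\Omega S)=\min(p,\operatorname{rank}S)$ for every Schur complement $S$.

By Lemma 4(c), each group 4 column of $WY$ is a combination of the group 3 columns with coefficients of $\ell_1$-norm less than one. Hence the longest column lies in group 3, and the first stage takes all but one column of that group.

The same two arguments apply to diagonal pivoting, with the residual of $X$ in place of $\Omega S$. They also show that step 1 of Algorithm 1 adds the last column of group 3.

*The swaps.* The map $(X_0,\,-X_0H,\,\mathrm{Id})$ annihilates groups 2 and 3 of $Y$, and sends groups 1 and 4 to $X_0$ and $X_1$. So each global state, together with groups 2 and 3, is a basis $J$. The coordinates on the vectors of the global state are exactly those of Section IV-C, for every $M$. By Lemma 4(b), the prescribed replacement is inserted whenever a due vector is removed.

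It remains to compare the lengths of the duals. The duals for $X$ are those for $Y$, with entry $r$ divided by $M_r$. As $M\to\infty$, only their last $N$ entries survive. To find these entries, expand $(0,0,x)$ in the columns of $Y$ indexed by $J$.

Let $\xi_i$ be the duals of the global state. Let $c\in\mathbb R^N$ have entries $\xi_i^Tx$ for the columns $i$ of $X_0$ still in the state, and zeros elsewhere. The coefficients in the expansion are:

- $\xi_i^Tx$ on the global state;
- $-H^{-1}c$ on group 2;
- $(8/N)c$ on group 3.

So the duals on the global state tend to the $\xi_i$. By Lemma 4(a), those of groups 2 and 3 have limiting lengths at most $(4/N)\sum_i\|\xi_i\|\le12\omega/\kappa$ and $8\omega/N$, respectively.

There are finitely many states, and $\kappa\ge13g$. For large $M$, every due dual is therefore more than $g$ times as long as every dual that is not due. The newest vector is never due. The squared lengths differ by a factor above $g^2$, so Algorithm 1 does not stop and removes a due vector, even with errors of a factor $\sqrt g$. Every move is thus a swap, and there are at least $NL/24$ of them.

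If $k+1-3N$ is $1$ or $2$, prepend an identity block of that size to $Y$, scaled by higher powers of $M$. Its columns are chosen first and their duals tend to zero, so nothing else changes. ∎

The comparisons used above are strict and finite in number. The conclusion therefore persists when a sufficiently small multiple of the identity is added to make $A$ positive definite.

## V. Conclusion

We showed that the swap loop of SRCH makes $\Theta(k+k\log_gk)$ swaps in the worst case for $g\ge2$. The upper bound needs no initialization, and it improves to a near-linear function of the number of wrong starting pivots. The lower bound survives the randomized first stage and holds with $n=2k$. Its matrices are very large and strongly graded, so it is consistent with the few swaps observed in practice [1].
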